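# A Short Proof of Linear Convergence for Distributed Mirror Descent with Integral Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed mirror descent with integral feedback, a network of agents minimizes a sum of private convex costs. Sun and Shahrampour (2020b) proved that the continuous-time algorithm is locally exponentially stable when the sum is strongly convex. They reduce the dimension of the system, linearize it, and locate the eigenvalues of the Jacobian. We give a direct proof that needs none of these steps. Adding the two equations of the algorithm cancels the graph Laplacian and leaves a stable first-order filter. The squared state of this filter, added to a multiple of the usual energy, decays exponentially. When the gradients are continuous, the same argument gives exponential convergence from every starting point.

## 1. Introduction

In distributed optimization, each agent in a network knows one term of a global objective, and the agents must agree on a minimizer by communicating with their neighbors. Gradient steps combined with local averaging achieve this with diminishing step-sizes (Nedić and Ozdaglar, 2009), but they lose the linear rate available for smooth, strongly convex problems.

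The linear rate can be recovered by letting each agent accumulate its past disagreement with its neighbors. EXTRA (Shi et al., 2015) does this in discrete time. In continuous time the device is called *integral feedback*. For gradient descent with integral feedback, Kia et al. (2015) proved exponential convergence when every local cost is strongly convex. Wang et al. (2021) and Li and Nagahara (2024) treat Euclidean algorithms of this type when only the sum is strongly convex.

Mirror descent (Nemirovsky and Yudin, 1983) adapts the gradient step to a non-Euclidean geometry. Sun and Shahrampour (2020a) combined it with integral feedback and proved asymptotic convergence. Sun and Shahrampour (2020b, Theorem 2) then established local exponential stability by a spectral argument.

In this work, we reprove that theorem under the same assumptions, using two one-line differentiations and one local inequality. The Lyapunov function has two parts, and both have precedents. The first is the Bregman energy of Sun and Shahrampour (2020a, Eq. (17)). The second is the mirror analogue of a square used by Kia et al. (2015, Eq. (16)), whose Euclidean proof is the closest earlier argument. Our observation is that, once this square is formed in the *dual* variable, the mirror map and the costs enter its derivative only through a forcing term that the energy dissipation dominates.

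We note that later exponential rates for distributed mirror descent use stronger hypotheses. Sun et al. (2021) certify rates for a discrete-time variant through matrix inequalities, and Borovykh et al. (2022) analyze related stochastic dynamics. Both assume strongly convex local costs and a globally smooth mirror map for these rates.

## 2. Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\mathbb 1_n$ is the all-ones vector. Norms are Euclidean for vectors and spectral for matrices. The symbols $\otimes$ and $A^\dagger$ denote the Kronecker product and the pseudo-inverse. Bold vectors stack the variables of the agents, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$.

### 2.1 Distributed Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Agent $i\in[n]$ holds a cost $f_i:\mathcal X\to\mathbb R$, and the task is

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad F(x)=\sum_{i=1}^n f_i(x). \tag{1}
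$$

Assumptions 1–5 below are those of Sun and Shahrampour (2020b).

**Assumption 1.** Every $f_i$ is convex and differentiable.

**Assumption 2.** $F$ is strongly convex with minimizer $x^\star$, and every $\nabla f_i$ is $C^1$ on a neighborhood of $x^\star$.

In particular, $x^\star$ is understood to be interior to $\mathcal X$, so $\nabla F(x^\star)=0$. This is implicit in the original theorem, whose equilibrium requires both $\nabla F(x^\star)=0$ and the equivalence (2) below at $x^\star$.

### 2.2 Network Settings

**Assumption 3.** The agents communicate over a connected undirected graph with Laplacian $\mathcal L$.

Thus $\mathbf L=\mathcal L\otimes I_d$ is symmetric and positive semi-definite. Its kernel is $\{\mathbb 1_n\otimes u:u\in\mathbb R^d\}$, and its range is

$$
\mathcal Y=\Big\{\mathbf y\in\mathbb R^{nd}:\ \sum_i y_i=0\Big\}.
$$

On $\mathcal Y$, the matrix $\mathbf L^\dagger$ is positive definite and inverts $\mathbf L$.

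### 2.3 Mirror Descent

The geometry is specified by a distance generating function $\phi:\mathcal X\to\mathbb R$.

**Assumption 4.** $\phi$ is $\mu_\phi$-strongly convex, closed and differentiable.

**Assumption 5.** $\nabla^2\phi$ exists and is $C^1$ on a neighborhood of $x^\star$.

Let $\phi^\star(z)=\sup_{x\in\mathcal X}\{\langle x,z\rangle-\phi(x)\}$. We use the standard consequences of Assumption 4 (Hiriart-Urruty and Lemaréchal, 2012, Chapter E): $\phi^\star$ is convex and differentiable on $\mathbb R^d$, the supremum is attained exactly at $\nabla\phi^\star(z)$, and $\nabla\phi^\star$ is $\mu_\phi^{-1}$-Lipschitz. Hence, for $x$ interior to $\mathcal X$,

$$
x=\nabla\phi^\star(z)\iff z=\nabla\phi(x). \tag{2}
$$

Also, the Bregman divergence $\mathcal D_{\phi^\star}(z,z')=\phi^\star(z)-\phi^\star(z')-\langle\nabla\phi^\star(z'),z-z'\rangle$ satisfies

$$
0\le \mathcal D_{\phi^\star}(z,z')\le\frac{1}{2\mu_\phi}\|z-z'\|^2. \tag{3}
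$$

### 2.4 Distributed Mirror Descent with Integral Feedback

Put $\nabla f(\mathbf x)=\mathrm{col}\{\nabla f_1(x_1),\dots,\nabla f_n(x_n)\}$, and let the derivatives of $\phi$ and $\phi^\star$ act blockwise. The algorithm of Sun and Shahrampour (2020a) is

$$
\dot{\mathbf z}=-\big(\nabla f(\mathbf x)+\mathbf L\mathbf x+\mathbf y\big),\qquad
\dot{\mathbf y}=\mathbf L\mathbf x,\qquad
\mathbf x=\nabla\phi^\star(\mathbf z), \tag{4}
$$

started from $\mathbf y(0)=0$. We allow any $\mathbf y(0)\in\mathcal Y$. Since $\dot{\mathbf y}\in\mathcal Y$, the state $(\mathbf z,\mathbf y)$ remains in $\mathbb R^{nd}\times\mathcal Y$.

## 3. Main Results

### 3.1 Centering the System

System (4) has the equilibrium

$$
\mathbf x^\star=\mathbb 1_n\otimes x^\star,\qquad
\mathbf y^\star=-\nabla f(\mathbf x^\star),\qquad
\mathbf z^\star=\mathbb 1_n\otimes z^\star,\quad\text{where } z^\star=\nabla\phi(x^\star).
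$$

Here $\mathbf y^\star\in\mathcal Y$ because $\nabla F(x^\star)=0$. Let tildes denote deviations from the equilibrium, and put $\mathbf g=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star)$. Then

$$
\dot{\tilde{\mathbf z}}=-\mathbf g-\mathbf L\tilde{\mathbf x}-\tilde{\mathbf y},\qquad
\dot{\tilde{\mathbf y}}=\mathbf L\tilde{\mathbf x}, \tag{5}
$$

with $\tilde{\mathbf y}\in\mathcal Y$ and $\|\tilde{\mathbf x}\|\le\|\tilde{\mathbf z}\|/\mu_\phi$.

### 3.2 Exponential Convergence

**Theorem 1** (Sun and Shahrampour, 2020b). *Under Assumptions 1–5, the equilibrium of (4) is locally exponentially stable. That is, there are $\delta,C,\rho>0$ such that every solution with $\mathbf y(0)\in\mathcal Y$ and $\|(\tilde{\mathbf y},\tilde{\mathbf z})(0)\|<\delta$ exists for all $t\ge0$ and satisfies*

$$
\|(\tilde{\mathbf x},\tilde{\mathbf y},\tilde{\mathbf z})(t)\|\le Ce^{-\rho t}\,\|(\tilde{\mathbf y},\tilde{\mathbf z})(0)\|. \tag{6}
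$$

**Proof.** *Step 1: the energy.* Let

$$
E=\sum_{i=1}^n\mathcal D_{\phi^\star}(z_i,z^\star)+\tfrac12\langle\tilde{\mathbf y},\mathbf L^\dagger\tilde{\mathbf y}\rangle,
\qquad
Q=\langle\tilde{\mathbf x},\mathbf g\rangle+\langle\tilde{\mathbf x},\mathbf L\tilde{\mathbf x}\rangle .
$$

Since $\mathbf L\mathbf L^\dagger\tilde{\mathbf y}=\tilde{\mathbf y}$, equation (5) gives

$$
\dot E=\langle\tilde{\mathbf x},\dot{\tilde{\mathbf z}}\rangle+\langle\tilde{\mathbf y},\tilde{\mathbf x}\rangle=-Q. \tag{7}
$$

*Step 2: the sum of the two equations.* Let $\mathbf p=\tilde{\mathbf z}+\tilde{\mathbf y}$. Adding the equations in (5) gives $\dot{\mathbf p}=-\mathbf p+(\tilde{\mathbf z}-\mathbf g)$. Therefore

$$
\frac{d}{dt}\|\mathbf p\|^2=-2\|\mathbf p\|^2+2\langle\mathbf p,\tilde{\mathbf z}-\mathbf g\rangle\le-\|\mathbf p\|^2+\|\tilde{\mathbf z}-\mathbf g\|^2. \tag{8}
$$

Lemma 2 below provides $r,K>0$ such that

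$$
\|\tilde{\mathbf z}\|^2+\|\tilde{\mathbf z}-\mathbf g\|^2\le KQ\qquad\text{whenever }\|\tilde{\mathbf z}\|\le r. \tag{9}
$$

Set $V=KE+\|\mathbf p\|^2$ and $N=\|\tilde{\mathbf z}\|^2+\|\mathbf p\|^2$. By (7)–(9),

$$
\dot V\le-N\qquad\text{whenever }\|\tilde{\mathbf z}\|\le r. \tag{10}
$$

*Step 3: integration.* The function $N$ is a positive definite quadratic form in $(\tilde{\mathbf z},\tilde{\mathbf y})\in\mathbb R^{nd}\times\mathcal Y$. So is $V_0=\frac K2\langle\tilde{\mathbf y},\mathbf L^\dagger\tilde{\mathbf y}\rangle+\|\mathbf p\|^2$, and (3) gives $V_0\le V\le V_0+\frac{K}{2\mu_\phi}N$. Hence $aN\le V\le bN$ everywhere, for some constants $0<a\le b$.

As long as $\|\tilde{\mathbf z}\|\le r$, inequality (10) now gives $\dot V\le -V/b$, and so

$$
N(t)\le\frac ba\,e^{-t/b}N(0). \tag{11}
$$

If $N(0)<ar^2/b$, this bound keeps the solution bounded and prevents $\|\tilde{\mathbf z}\|$ from reaching $r$. The solution therefore exists and satisfies (11) for all $t\ge0$. Since $\sqrt N$ is a norm and $\|\tilde{\mathbf x}\|\le\|\tilde{\mathbf z}\|/\mu_\phi$, we obtain (6) with $\rho=1/(2b)$. ∎

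It remains to prove (9). The first paragraph of the next proof is the argument of Sun and Shahrampour (2020b, Lemma 3), given in full.

**Lemma 2.** *Under Assumptions 1–5, inequality (9) holds for some $r,K>0$.*

**Proof.** Let $\mathbf H$ be block diagonal with blocks $\nabla^2f_i(x^\star)$. Both $\mathbf H$ and $\mathbf L$ are positive semi-definite. If $\mathbf v\ne0$ and $\mathbf v^\top\mathbf L\mathbf v=0$, then $\mathbf v=\mathbb 1_n\otimes u$ with $u\ne 0$, and $\mathbf v^\top\mathbf H\mathbf v=u^\top\nabla^2F(x^\star)u>0$. Thus $\mathbf H+\mathbf L$ is positive definite.

As $\tilde{\mathbf z}\to0$, we have $\tilde{\mathbf x}\to0$ and $\mathbf g=\mathbf H\tilde{\mathbf x}+o(\|\tilde{\mathbf x}\|)$. So, for some $m>0$ and all small $\tilde{\mathbf z}$,

$$
Q=\tilde{\mathbf x}^\top(\mathbf H+\mathbf L)\tilde{\mathbf x}+o(\|\tilde{\mathbf x}\|^2)\ge m\|\tilde{\mathbf x}\|^2 .
$$

By (2) and Assumption 5, $\tilde{\mathbf z}=\nabla\phi(\mathbf x)-\nabla\phi(\mathbf x^\star)=O(\|\tilde{\mathbf x}\|)$. Since also $\mathbf g=O(\|\tilde{\mathbf x}\|)$, the left side of (9) is $O(\|\tilde{\mathbf x}\|^2)$, and (9) follows. ∎

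**Remark (the reduced system).** The original theorem also states its conclusion in a second set of coordinates. Let $\mathbf S=\mathbf L^{1/2}$, and let the columns of $\mathbf R$ be an orthonormal basis of $\mathcal Y$. The reduced system is

$$
\dot{\tilde{\mathbf x}}=-\nabla^2\phi(\mathbf x)^{-1}\big(\mathbf g+\mathbf L\tilde{\mathbf x}+\mathbf S\mathbf R\mathbf W_2\big),\qquad
\dot{\mathbf W}_2=\mathbf R^\top\mathbf S\tilde{\mathbf x}.
$$

Since $\mathbf S\mathbf R\mathbf R^\top\mathbf S=\mathbf L$, the substitution $\mathbf z=\nabla\phi(\mathbf x)$, $\tilde{\mathbf y}=\mathbf S\mathbf R\mathbf W_2$ turns this system into (5). The substitution is bi-Lipschitz near the equilibrium: $\mathbf S\mathbf R$ is a linear bijection onto $\mathcal Y$, and $\nabla\phi$ and $\nabla\phi^\star$ are locally Lipschitz and mutually inverse there. Hence (6) gives local exponential stability of the reduced system as well.

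### 3.3 Arbitrary Starting Points

The proof of the original theorem is now complete. For distant starting points, Sun and Shahrampour (2020b) invoke their earlier asymptotic result and deduce exponential decay after a finite time. The argument above covers this case without that result.

**Corollary 3.** *Let Assumptions 1–5 hold, and let every $\nabla f_i$ be continuous on the range of $\nabla\phi^\star$. Then Theorem 1 holds for every $\delta>0$, with $C$ and $\rho$ depending on $\delta$.*

The continuity is automatic if this range lies in an open convex set on which the $f_i$ are convex and differentiable.

**Proof.** Both terms of $Q$ are nonnegative. If $Q=0$, the second term forces $\mathbf x=\mathbb 1_n\otimes u$. The first then equals $\langle u-x^\star,\nabla F(u)-\nabla F(x^\star)\rangle$, so $u=x^\star$, and $\tilde{\mathbf z}=0$ by (2). Thus $Q$ is a continuous function of $\tilde{\mathbf z}$ that is positive for $\tilde{\mathbf z}\neq0$.

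The energy $E$ is convex and nonnegative on $\mathbb R^{nd}\times\mathcal Y$. At a zero of $E$, both $\tilde{\mathbf y}$ and the gradient $\nabla_{\mathbf z}E=\tilde{\mathbf x}$ vanish, so $\tilde{\mathbf z}=0$ by (2). Hence $E$ has a positive minimum $c$ on the unit sphere, and convexity gives $E\ge c\|(\tilde{\mathbf y},\tilde{\mathbf z})\|$ outside it.

By (7), $E$ does not increase. All solutions starting in the $\delta$-ball therefore stay in one bounded set and exist for all time. Choose $r'\ge r$ with $\|\tilde{\mathbf z}\|\le r'$ on that set. On the compact shell $r\le\|\tilde{\mathbf z}\|\le r'$, the left side of (9) is bounded and $Q$ has a positive minimum. So (9) holds with $r'$ in place of $r$ after enlarging $K$. Then (10) and (11) hold along these solutions for all $t\ge0$. ∎

## 4. Comparison with Earlier Proofs

The only earlier proof of Theorem 1 at this generality that we know of is the original one. It shares with ours the positivity of $\mathbf H+\mathbf L$. Beyond that, it takes four steps:

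1. It passes to the reduced coordinates and linearizes the dynamics.
2. It excludes a zero eigenvalue by a block determinant factorization.
3. It reduces the characteristic equation, by a second factorization, to a quadratic eigenvalue problem and locates its roots.
4. It returns to the nonlinear system by Lyapunov's indirect method (Khalil, 2014, Theorem 3.2).

The second and third steps can be shortened with the classical stability lemma for saddle point matrices (Benzi et al., 2005; see also Li and Nagahara, 2024, Lemma 1). That version still needs the Jacobian, an argument with complex eigenvectors, and the indirect method. The standard proof of the indirect method, in turn, solves a Lyapunov matrix equation and bounds the nonlinear remainder before it reaches the integration in our Step 3. In our proof, (7), (8) and the Taylor estimate in Lemma 2 lead straight to that integration, and no stability theorem is invoked.

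For $\phi=\frac12\|\cdot\|^2$ on $\mathbb R^d$, our $V$ is the function of Kia et al. (2015, Theorem 6) up to the weights of its terms. They work in reduced coordinates, choose the weights so that the cross term $\langle\tilde{\mathbf x},\tilde{\mathbf y}\rangle$ cancels, and use strong convexity of each $f_i$. With a general mirror map, the square produces $\langle\tilde{\mathbf z},\tilde{\mathbf y}\rangle$ instead, and their cancellation is lost. Inequality (8) shows that it is not needed. The square also makes $V$ quadratically positive, so nonnegativity is the only lower bound required of the Bregman divergence.

## 5. Conclusion

Local exponential stability of distributed mirror descent with integral feedback follows from the energy identity and the equation for $\mathbf z+\mathbf y$. The proof stays in the variables of the algorithm, and it extends to arbitrary bounded sets of starting points when the gradients are continuous. For system (4), Assumption 5 is used only to make $\nabla\phi$ Lipschitz near $x^\star$, and it can be weakened accordingly. We have not addressed the discretized algorithm or time-varying networks.

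## References

M. Benzi, G. H. Golub, and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 14:1–137, 2005.

A. Borovykh, N. Kantas, P. Parpas, and G. A. Pavliotis. Stochastic mirror descent for convex optimization with consensus constraints. arXiv:2201.08642, 2022.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2012.

H. K. Khalil. *Nonlinear Control*. Pearson, 2014.

S. S. Kia, J. Cortés, and S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55:254–264, 2015. Numbering follows arXiv:1401.4432.

M. Li and M. Nagahara. Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions. arXiv:2410.02192, 2024.

A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1):48–61, 2009.

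A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 25(2):944–966, 2015.

Y. Sun, M. Fazlyab, and S. Shahrampour. On centralized and distributed mirror descent: Convergence analysis using quadratic constraints. arXiv:2105.14385, 2021.

Y. Sun and S. Shahrampour. Distributed mirror descent with integral feedback: Asymptotic convergence analysis of continuous-time dynamics. arXiv:2009.06747, 2020a.

Y. Sun and S. Shahrampour. Linear convergence of distributed mirror descent with integral feedback for strongly convex problems. arXiv:2011.12233, 2020b.

X. Wang, S. Mou, and B. D. O. Anderson. Consensus-based distributed optimization enhanced by integral feedback. arXiv:2111.09346, 2021.
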